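# Minimax estimation and prediction for non-compact diagonal ARH(1) processes: the value of the eigenvalue ordering

Claude

*Autonomous unpublished manuscript*

**Summary.** Zero-mean stationary Gaussian ARH(1) processes are considered, whose autocorrelation operator is non-negative, non-compact, and diagonal in the known eigenbasis of the autocovariance operator. The eigenvectors are labelled, as usual, by decreasing eigenvalue. This labelling is shown to carry information that every componentwise procedure, classical or Bayesian, loses. Minimax risks are determined up to constants, for estimation in Hilbert–Schmidt norm and for prediction in the norm standardized by the innovation covariance. For polynomially decaying covariance eigenvalues and $1-\rho_k\le k^{-\beta}/2$, the estimation rate $1/T$ is attainable exactly when $\beta>1$. In that range, pooling coordinates improves the standardized prediction risk by a power of $T$. With known innovation variances, componentwise estimation has finite minimax risk exactly when $\beta>1/2$, whereas the boundary for unrestricted estimation is $\beta=1/6$. The optimal rates are attained by order-restricted estimators without tuning parameters. No monotonicity or smoothness of the autocorrelation coefficients is assumed.

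## 1. Introduction

Autoregressive Hilbertian processes of order one, or ARH(1) processes, are a basic model for dependent functional data (see [5]). Convergence rates for their autocorrelation operator $\rho$ are derived in [6]. Recently, minimax prediction rates have been obtained in [13], and minimax estimation rates for a diagonal model on the sphere in [8]. In these three papers $\rho$ is a Hilbert–Schmidt operator, and the process is uniformly separated from a unit root.

Ruiz-Medina and Álvarez-Liébana [15] study the opposite situation. The eigenvectors of the autocovariance operator are known and diagonalize $\rho$, and the eigenvalues $\rho_k$ tend to one. Let $C_k$ and $\sigma_k^2$ be the variances of the $k$th coordinates of the process and of its innovation. Their key condition (Assumption A2B in [15]) is
$$1-\rho_k^2=\sigma_k^2/C_k=O(k^{-\beta}),\qquad \beta>1. \tag{1}$$
Under (1) and further hypotheses, they give the limit $\sum_k\sigma_k^2/C_k$ for $T$ times the Hilbert–Schmidt risk of a classical and of a Bayesian estimator, where $T$ is the sample size. The Bayesian estimator uses the values $\sigma_k^2$. Both are *componentwise*: $\rho_k$ is estimated from the $k$th coordinate alone.

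This paper determines how far (1) can be relaxed, and how much is lost by working componentwise. The answer depends on the convention $C_1>C_2>\cdots$, which holds in all the examples of [15]. When $T(1-\rho_k)\le1$, the $k$th coordinate hardly moves during the observation period. Its increments still provide $T$ observations of $\sigma_k^2$, but its level provides essentially one observation of $C_k$. By the identity in (1), the difficulty of estimating $\rho_k$ then lies in $C_k$. Since the $C_k$ are ordered, neighbouring coordinates can help, even if their autocorrelations are unrelated.

Theorem 4.1 gives matching upper and lower bounds for general envelopes of $C_k$ and $1-\rho_k$, in the zero-mean Gaussian diagonal model with known, ordered eigenvectors. Suppose, for instance, that $C_k$ is within a factor two of $k^{-\alpha}$, $\alpha>1$, and that $0<1-\rho_k\le k^{-\beta}/2$. The minimax risks then behave as follows.

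* No estimator attains the Hilbert–Schmidt rate $1/T$ unless $\beta>1$.
* For $1/2<\beta<1$, the best componentwise estimation rate is $T^{-2+1/\beta}$, and the optimal one is $T^{-2+3/(2+\beta)}$.
* For $\beta\le 1/2$, componentwise estimation has infinite risk. With the $\sigma_k^2$ known, consistent estimation remains possible exactly when $\beta>1/6$. This includes cases where neither $\rho$ nor $\mathrm{Id}-\rho$ is Hilbert–Schmidt.
* For every $\beta>1$, that is, throughout the range (1), the best componentwise rate of standardized prediction is $T^{-1+1/\beta}$, and the optimal one is $T^{-1+1/(2+\beta)}$.

Theorem 4.2 shows that the estimator proposed for unknown variances also has the exact limiting risks stated in [15]. Within the same model, it only requires $\rho_k\geq 0$ and bounded ratios $C_k/C_{k+1}$.

Several tools come from order-restricted inference. Max–min formulas are classical (see [14], and [12] for estimating equations). Their analysis by maximal inequalities follows Zhang [19]. The lower bounds use Assouad's method [17], with staircase alternatives of the kind used for monotone classes in [4]. Isotonic estimation of covariance eigenvalues goes back to Stein [16] (see also [18]), and monotone variance functions and spectral densities of scalar time series are treated in [7] and [3]. Limit theory for one stationary AR(1) coefficient close to one is given in [9] and [2]. To our knowledge, the ordering of the covariance eigenvalues has not previously been used to improve the rate of estimation of an autocorrelation operator. The technical difficulty is that the coordinates have unknown and arbitrarily unequal precisions, while the reciprocals of their empirical variances have no uniform moment bounds.

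## 2. Preliminaries

Let $H$ be a real separable Hilbert space with a known orthonormal basis $\{\phi_k,\ k\ge1\}$. We observe $X_0,\dots,X_T$, where $X_t=\rho(X_{t-1})+\varepsilon_t$ and $\rho=\sum_k\rho_k\,\phi_k\otimes\phi_k$. Write $X_{t,k}=\langle X_t,\phi_k\rangle_H$.

**Assumption 1.** The sequences $\{X_{t,k},\ t\in\mathbb Z\}$, $k\geq1$, are independent zero-mean stationary Gaussian AR(1) processes. Their coefficients satisfy $0\le\rho_k<1$, and their variances $C_k>0$ are summable.

**Assumption 2.** For some $D>1$, $\;C_k/D\le C_{k+1}<C_k$ for every $k$.

Put $\kappa_k=1-\rho_k$. The innovation variances $\sigma_k^2=C_k(1-\rho_k^2)$ satisfy
$$\kappa_kC_k\le\sigma_k^2\le2\kappa_kC_k. \tag{2}$$

*Remark 2.1.* We do not assume $\|\rho\|_{\mathcal L(H)}<1$, which fails when $\rho_k\to1$. Assumptions A3–A4 of [15], and the sign condition in its Theorem 4.1, are not used either.

Define
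$$A_k=\frac1{2T}\sum_{t=1}^T\left(X_{t-1,k}^2+X_{t,k}^2\right),\qquad B_k=\frac1{2T}\sum_{t=1}^T\left(X_{t,k}-X_{t-1,k}\right)^2 .$$
Then $\mathrm EA_k=C_k$ and $\mathrm EB_k=\kappa_kC_k$. The statistic $1-B_k/A_k\in[-1,1]$ is Burg's estimator of $\rho_k$. Two cases are treated together:

* for *unknown innovation variances*, set $S_k=B_k$ and $\tau=T^{-1/2}$;
* for *known innovation variances*, set $S_k=\sigma_k^2$ and $\tau=0$.

In both cases, let
$$a_k=\frac{A_k}{C_k},\qquad s_k=\frac{S_k}{\mathrm ES_k},\qquad \lambda_k=\frac{T\,\mathrm ES_k}{C_k},\qquad n_k=1+\lambda_k,\qquad N_{ij}=\sum_{l=i}^jn_l .$$
By (2), $T\kappa_k\le\lambda_k\le2T\kappa_k$, and hence $\tau^2\le3/n_k$. The number $n_k$ is the effective sample size for $C_k$.

Below, $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Constants $K_q$ depend only on $q$, and constants $K$ at most on $D$. Both may change from line to line. The next two lemmas are proved in Section 7.

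**Lemma 2.1.** *Under Assumption 1, for every $k$ and every integer $q\ge2$:*

(a) $\|a_k-1\|_q\le K_qn_k^{-1/2}$, $\ \|s_k-1\|_q\le K_q\tau$, *and* $|\mathrm{Cov}(a_k,s_k)|\le3\tau$;

(b) *for $x>0$, both $\mathrm P(a_k\le x)$ and $\mathrm P(s_k\le x)$ are at most $(ex)^{n_k/12}$;*

(c) *if $T\ge4q$, then $\|1/a_k\|_q\le K_q/\min(1,T\kappa_k)$.*

**Lemma 2.2.** *Let $Y_1,Y_2,\dots$ be a finite or infinite sequence of independent random variables. Suppose that $\mathrm EY_l\ge yw_l$ and $\|Y_l-\mathrm EY_l\|_q\le M\sqrt{w_l}$, where $y>0$, $w_l\ge1$ and $q\ge2$. Then, for every index $h$,*
$$\mathrm P\Big(\sum_{l\le j}Y_l\le0\ \text{ for some }j\ge h\Big)\le K_q\,(M/y)^q\,(w_1+\dots+w_h)^{-q/2}.$$

The losses of an estimator $\bar\rho$, and of a predictor $\bar X$ of $X_{T+1}$, are respectively
$$L_2=\|\bar\rho-\rho\|_{\mathcal S(H)}^2,\qquad L_1=\sum_{k\ge1}\frac{\langle\bar X-\rho(X_T),\phi_k\rangle_H^2}{\sigma_k^2},$$
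where $\|\cdot\|_{\mathcal S(H)}$ is the Hilbert–Schmidt norm. The *standardized prediction loss* $L_1$ is twice the Kullback–Leibler divergence between the conditional law of $X_{T+1}$ and the same Gaussian law recentred at $\bar X$.

A procedure is *componentwise* if, for every $k$, the quantity $\langle\bar\rho\phi_k,\phi_k\rangle_H$, or $\langle\bar X,\phi_k\rangle_H$, depends on the sample only through $X_{0,k},\dots,X_{T,k}$. The rule may vary with $k$ and $T$. Thus truncation, shrinkage and Bayes rules under product priors are included.

The parameter classes are described by a positive, non-increasing, summable sequence $c=(c_k)$ and a sequence $b=(b_k)$ in $(0,1/2]$. The non-empty sets
$$I_r=\{k:\ 2^{-r-1}<c_k\le2^{-r}\},\qquad r\in\mathbb Z,$$
are called *blocks*. Let $m_k$ be the size of the block containing $k$.

**Assumption 3.** For some $D>1$, $\;c_{k+1}\ge c_k/D$ for every $k$, and $b_k\le Db_l$ whenever $k$ and $l$ belong to the same block.

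**Definition 2.1.** The class $\Theta(b,c)$ consists of the processes satisfying Assumption 1 and
$$C_1>C_2>\cdots,\qquad c_k/2\le C_k\le2c_k,\qquad \kappa_k\le b_k,\qquad k\ge1 .$$

Under Assumption 3, its members satisfy Assumption 2 with constant $4D$.

## 3. Order-restricted diagonal estimation

We first estimate the increasing sequence $1/C_k$. For $\theta\ge0$, let
$$\psi_l(\theta)=(1+TS_l\theta)(A_l\theta-1).$$
At $\theta=1/C_l$, the second factor is centred and the first one estimates $n_l$. For $i\le j$, the quadratic polynomial $\sum_{l=i}^j\psi_l$ is negative at zero and almost surely has a positive leading coefficient. It therefore has a unique positive root $\theta_{ij}$, where it changes from negative to positive. Define
$$\widehat\theta_k=\max_{i\le k}\ \inf_{j\ge k}\ \theta_{ij}. \tag{3}$$
The estimator of $\rho$ is the bounded diagonal operator $\widehat\rho_T$ with coefficients
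$$\widehat\rho_{k,T}=\begin{cases}\max\{-1,\ 1-B_k\widehat\theta_k\},&\text{for unknown variances},\\[2pt] (1-\sigma_k^2\widehat\theta_k)_+^{1/2},&\text{for known variances}.\end{cases} \tag{4}$$
The associated plug-in predictor is $\widehat\rho_T(X_T)$. Neither depends on $b$, $c$ or $D$.

To describe the accuracy of (3), let $i_k(x)$ be the smallest $i$ with $C_i\le e^xC_k$, and $j_k(x)$ the largest $j$ with $C_j\ge e^{-x}C_k$. Put
$$d_k=\inf\left\{x>0:\ x^2\min\left(N_{i_k(x),k},\,N_{k,j_k(x)}\right)\ge1\right\}.$$
Always $d_k\le n_k^{-1/2}<1$. The value of $d_k$ is much smaller when many eigenvalues lie close to $C_k$ on both sides.

**Proposition 3.1.** *Under Assumptions 1–2, for $T\ge320$ and every $k$,*
$$\|C_k\widehat\theta_k-1\|_4\le K(d_k+\tau).$$

The proof is given in Section 8.

For unknown variances, $B_k\widehat\theta_k=\kappa_ks_kC_k\widehat\theta_k$. Hölder's inequality gives
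$$\|\widehat\rho_{k,T}-\rho_k\|_3\le\kappa_k\left(\|s_k\|_{12}\|C_k\widehat\theta_k-1\|_4+\|s_k-1\|_3\right).$$
For known variances and $\rho_k\ge1/2$, (2) gives
$$|\widehat\rho_{k,T}-\rho_k|\le2|\widehat\rho_{k,T}^2-\rho_k^2|\le4\kappa_k|C_k\widehat\theta_k-1|.$$
In either situation, under the conditions of Proposition 3.1,
$$\|\widehat\rho_{k,T}-\rho_k\|_3\le K\kappa_k(d_k+\tau). \tag{5}$$

The following deterministic lemma allows these bounds to be added up.

**Lemma 3.1.** *Let $(C_k)$ be decreasing, let $I$ be a finite interval of indices with $C_{\min I}\le8C_{\max I}$, and let $N=\sum_{k\in I}n_k$. Then*
$$\sum_{k\in I}n_kd_k^2\le\min\{|I|,\ 12N^{1/3}\}.$$

*Proof.* The first bound follows from $n_kd_k^2\le1$. For $0<x\le1$, split $I$ into at most $4/x$ intervals, on each of which $\log C_k$ varies by at most $x$. If $k$ belongs to such an interval $[i,j]$ and $d_k>x$, then $N_{ik}<x^{-2}$ or $N_{kj}<x^{-2}$. The sum of $n_k$ over these indices of $[i,j]$ is at most $2x^{-2}$. Hence
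$$\sum_{k\in I}n_kd_k^2=\int_0^12x\sum_{k\in I:\,d_k>x}n_k\,dx\le\int_0^\infty2x\min(N,8x^{-3})\,dx=12N^{1/3}.\qquad\blacksquare$$

## 4. Minimax rates and asymptotic efficiency

For $p\in\{1,2\}$, consider the minimax risk $\inf\sup_{\Theta(b,c)}\mathrm EL_p$. It is denoted by

* $\mathcal R_p^{\rm comp}$, when the infimum is over componentwise procedures;
* $\mathcal R_p^{\rm kn}$, when it is over all functions of the sample and of the sequence $(\sigma_k^2)$;
* $\mathcal R_p^{\rm unk}$, when it is over all functions of the sample alone.

All competitors may depend on $b$ and $c$. With $\nu_k=1+Tb_k$, define
$$\Gamma_p(T)=\sum_{k\ge1}\frac{b_k^p}{\nu_k},\qquad \Psi_p(T)=\sum_{k\ge1}b_k^p\min\left\{\frac1{\nu_k},\ \frac1{(m_k\nu_k)^{2/3}}\right\}.$$

**Theorem 4.1.** *Let Assumption 3 hold, $T\ge320$ and $p\in\{1,2\}$. The following relations hold in $[0,\infty]$, with constants depending only on $D$.*

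(i) $\mathcal R_p^{\rm comp}\asymp\Gamma_p(T)$, *whether or not the innovation variances are known.*

(ii) $\mathcal R_p^{\rm kn}\asymp\Psi_p(T)$.

(iii) $\mathcal R_p^{\rm unk}\asymp\Psi_p(T)+T^{-1}\sum_kb_k^p$.

*The estimators (4) and their plug-in predictors attain (ii) and (iii). If the ordering $C_1>C_2>\cdots$ is removed from Definition 2.1, all three minimax risks are of order $\Gamma_p(T)$.*

*Proof.* **Upper bounds in (ii) and (iii).** By (5), coordinate $k$ contributes at most $K\kappa_k^2(d_k^2+\tau^2)$ to $\mathrm EL_2$. By Hölder's inequality and (2), its contribution to $\mathrm EL_1$ is at most
$$\|\widehat\rho_{k,T}-\rho_k\|_3^2\,\|X_{T,k}\|_6^2/\sigma_k^2\le K\kappa_k(d_k^2+\tau^2).$$
The terms containing $\tau^2$ add up to at most $K\tau^2\sum_kb_k^p$.

Fix a block $I$ of size $m$, and put $\bar b=\max_Ib_k$ and $\bar\nu=1+T\bar b$. The function $x^p/(1+Tx)$ is increasing, so $\kappa_k^p\le\bar b^pn_k/\bar\nu$ on $I$. Also $\sum_In_k\le2m\bar\nu$ and $C_{\min I}\le8C_{\max I}$. Lemma 3.1 yields
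$$\sum_{k\in I}\kappa_k^pd_k^2\le K\,\frac{\bar b^p}{\bar\nu}\min\{m,(m\bar\nu)^{1/3}\}.$$
By Assumption 3, this is comparable to the contribution of $I$ to $\Psi_p(T)$. Summation over the blocks proves both upper bounds.

**Upper bound in (i).** Estimate $\rho_k$ by $1$ if $Tb_k\le1$, and by $1-B_k/A_k$ otherwise, and use the plug-in predictor. If $Tb_k\le1$, coordinate $k$ contributes at most $\kappa_k^p\le2b_k^p/\nu_k$.

Suppose that $Tb_k>1$. Drop the index $k$ from the statistics and parameters, and take $S=B$. The error is $\kappa(a-s)/a$. By Lemma 2.1, its second moment is at most
$$\frac{K\kappa^2}{n\min(1,T\kappa)^2}\le\frac{Kn}{T^2}\le\frac{Kb_k^2}{\nu_k}.$$
For prediction, note that $X_T^2\le2A+2Q$, where $Q$ is the average of $(X_T-X_t)^2$, $0\le t\le T$, with the weights defining $A$. Since $\|Q\|_4\le KC\min(1,T\kappa)$, Lemma 2.1(c) gives $\|X_T^2/A\|_2\le K$. By (2), the contribution to $\mathrm EL_1$ is at most
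$$\kappa\,\mathrm E\left\{\frac{(a-s)^2}{a}\,\frac{X_T^2}{A}\right\}\le\frac{K\kappa}{n\min(1,T\kappa)}\le\frac KT\le\frac{Kb_k}{\nu_k}.$$
This argument does not use the ordering.

**Reduction for the lower bounds.** Every construction below is carried out in all blocks simultaneously. In the block $I_r$, of size $m$, write
$$b_*=\min_{I_r}b_k,\qquad \nu=1+Tb_*,\qquad \zeta_k=\frac{k-\min I_r+1}{8m}.$$
All parameters will satisfy
$$1-\rho_k^2=b_*z_k,\qquad \tfrac12<z_k<1,\qquad 2^{-r-1}<C_k<2^{-r}. \tag{6}$$
They define a member of $\Theta(b,c)$ as soon as $C_k$ is strictly decreasing within each block.

Let $f(x)=(x-1-\log x)/2$. The Kullback–Leibler divergence between two stationary scalar samples, with parameters $(C,\rho,\sigma^2)$ and $(C',\rho',\sigma'^2)$, is
$$f(C/C')+Tf(\sigma^2/\sigma'^2)+T(\rho-\rho')^2\frac{C}{2\sigma'^2}.$$
Within (6), a change of size $\eta$ in $z_k$ changes $\rho_k$ by an amount between $b_*\eta/2$ and $b_*\eta$. For an absolute constant $K_0\geq1$, the divergence is therefore at most
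$$K_0\nu\eta^2\ \text{ if }\sigma_k^2\text{ is kept fixed},\qquad K_0T\eta^2\ \text{ if }C_k\text{ is kept fixed}. \tag{7}$$
Fix $\eta_0=(16\sqrt{K_0})^{-1}$.

Attach independent fair bits to disjoint groups of indices, each group lying within a block. A bit equal to one increases $z_k$ by $\eta$ throughout its group. Suppose that switching any one bit gives a divergence at most $1/8$. Fix the other bits, and let $P_0,P_1$ be the two laws of the sample. By Pinsker's inequality, their total variation distance is at most $1/4$. For $k$ in the group, and any statistic $\xi$,
$$\mathrm E_0(\xi-\rho_k^0X_{T,k})^2+\mathrm E_1(\xi-\rho_k^1X_{T,k})^2\ge\tfrac12(\rho_k^1-\rho_k^0)^2\int X_{T,k}^2\,d(P_0\wedge P_1).$$
The event $\{X_{T,k}^2\ge C_k^0/4\}$ has $P_0$-probability greater than $1/2$, so the integral is at least $C_k^0/16$. Under both laws, $\sigma_k^2\le2^{-r}b_*$. For estimation, the displayed inequality holds with $X_{T,k}$ replaced by one, and $L_2$ dominates the sum of the squared diagonal errors. Averaging over the bits, we conclude that
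$$\text{each index in a group contributes at least }b_*^p\eta^2/512\text{ to the average of }\mathrm EL_p. \tag{8}$$
For a componentwise procedure, $P_0$ and $P_1$ may be replaced by the laws of coordinate $k$. In that case (8) only requires the divergence of each single coordinate to be at most $1/8$.

**Lower bound in (ii).** Fix $\sigma_k^2=2^{-r-1}b_*$ on $I_r$, so that $C_k=2^{-r-1}/z_k$. Knowing these variances gives no information about the bits. Let
$$M=\left\lceil\min\{m,(m\nu)^{1/3}\}\right\rceil,\qquad J=\lfloor m/M\rfloor,\qquad \eta=\eta_0(J\nu)^{-1/2}.$$
Divide the block into consecutive groups $G_1,\dots,G_M$ of size $J$, followed by a possibly empty remainder $G_{M+1}$. With bits $\omega_1,\dots,\omega_M$, and $\omega_{M+1}=0$, set
$$z_k=\frac12+\zeta_k+\frac{j-1}{4M}+\eta\,\omega_j,\qquad k\in G_j .$$
Since $J\ge m/(2M)$ and $M^3\le8m\nu$, we have $J\nu\ge M^2/16$. Thus $\eta\le1/(4M)$. For every choice of bits, $z_k$ is therefore strictly increasing in the block and lies in $(1/2,7/8]$. All these processes belong to $\Theta(b,c)$.

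By (7), switching a bit gives a divergence at most $K_0J\nu\eta^2\le1/8$. By (8), the block contributes at least
$$\frac{MJb_*^p\eta^2}{512}\ge\frac{\eta_0^2}{512}\,\frac{b_*^p}{\nu}\min\{m,(m\nu)^{1/3}\}.$$
Summation gives $\mathcal R_p^{\rm kn}\ge\Psi_p(T)/K$.

**Lower bound in (iii).** Clearly $\mathcal R_p^{\rm unk}\ge\mathcal R_p^{\rm kn}$. For the other term, fix $C_k=2^{-r-1}/(\frac12+\zeta_k)$ and use one bit per index:
$$z_k=\tfrac12+\zeta_k+\eta_0T^{-1/2}\omega_k.$$
Then (7) and (8) give $\mathcal R_p^{\rm unk}\ge(KT)^{-1}\sum_kb_k^p$.

**Lower bound in (i).** Fix again $\sigma_k^2=2^{-r-1}b_*$, and use one bit $\omega$ for the whole block:
$$z_k=\tfrac12+\zeta_k+\eta_0\nu^{-1/2}\omega.$$
The ordering holds, and each coordinate has divergence at most $1/8$. The componentwise form of (8) gives $\mathcal R_p^{\rm comp}\ge\Gamma_p(T)/K$. When the ordering is not required, each index may have its own bit, and the same bound holds for every procedure. $\blacksquare$

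*Remark 4.1.* When the right-hand side of (ii) or (iii) is infinite for $p=2$, every estimator of the corresponding kind has $L_2=\infty$ almost surely at some member of the class. Indeed, let $\Delta_G=\sum_{k\in G}(\rho_k^1-\rho_k^0)^2$. One of the above constructions has $\sum_G\Delta_G=\infty$. The pairs formed by a bit and the data of its group are independent. Let $\pi_G$ be the smaller of the two posterior probabilities of the bit, so that $\mathrm E\pi_G\ge3/8$. Given the data, at least one value of the bit produces a loss of $\Delta_G/4$ or more on $G$. Averaging over bits and data,
$$\mathrm Ee^{-L_2}\le\prod_G\left\{1-\tfrac38\left(1-e^{-\Delta_G/4}\right)\right\}=0 .$$

**Corollary 4.1.** *Under Assumption 3, each of $\mathcal R_2^{\rm comp}$, $\mathcal R_2^{\rm unk}$ and $\mathcal R_2^{\rm kn}$ is $O(1/T)$ if and only if $\sum_kb_k<\infty$.*

*Proof.* All three risks are at most $K\Gamma_2(T)\le KT^{-1}\sum_kb_k$, and at least $\Psi_2(T)/K$. The $k$th term of $T\Psi_2(T)$ tends to $b_k$, so Fatou's lemma gives $\liminf_T T\Psi_2(T)\ge\sum_kb_k$. $\blacksquare$

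The next result shows that pooling preserves the limiting constants of [15].

**Theorem 4.2.** *Under Assumptions 1–2, the estimator (4) for unknown variances satisfies*
$$\lim_{T\to\infty}T\,\mathrm E\|\widehat\rho_T-\rho\|_{\mathcal S(H)}^2=\sum_{k\ge1}\frac{\sigma_k^2}{C_k},\qquad \lim_{T\to\infty}T\,\mathrm E\|\widehat\rho_T(X_T)-\rho(X_T)\|_H^2=\sum_{k\ge1}\sigma_k^2 ,$$
*where the first series may be finite or infinite.*

*Proof.* Fix $k$, and choose $y\in(0,1/2]$ with $(1-y)/C_{k+1}>1/C_k$. By Lemma 2.1(a), $A_l\to C_l$ in probability for each $l\le k$. Apply also inequality (12) of Section 8, with both indices equal to $k+1$. With probability tending to one,
$$\frac1{A_l}<\frac1{A_k}\quad(l<k),\qquad \frac1{A_k}<\inf_{j\ge k+1}\theta_{k+1,j}.$$
On this event, evaluate the estimating functions at $\theta=1/A_k$. We find $\psi_k=0$, $\psi_l>0$ for $l<k$, and $\sum_{l=k+1}^j\psi_l<0$ for $j>k$. Hence $\inf_{j\geq k}\theta_{kj}=1/A_k$, while $\theta_{ik}<1/A_k$ for $i<k$. Thus $\widehat\theta_k=1/A_k$, and $\widehat\rho_{k,T}$ equals Burg's estimator.

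Omitting the index $k$,
$$\sqrt T\left(1-\frac BA-\rho\right)=\frac{1}{A\sqrt T}\left\{\sum_{t=1}^TX_{t-1}\varepsilon_t-\frac\rho2\left(X_T^2-X_0^2\right)\right\}.$$
By the martingale central limit theorem (see, for example, [10]), this converges in law to $\mathcal N(0,\sigma^2/C)$. Replacing $X_{t-1}$ by $X_{t-1}-\rho^{t-1}X_0$ changes the sum by $O_{\mathrm P}(1)$ and makes it independent of $X_0$. The convergence is therefore joint with $X_0$, with independent limits. The law of the sample, and the statistics $A$ and $B$, are invariant under time reversal. The same statement thus holds with $X_T$ in place of $X_0$.

By (5) and $d_k^2\le1/n_k$,
$$\big\|\sqrt T(\widehat\rho_{k,T}-\rho_k)\big\|_3^2\le K\frac{\sigma_k^2}{C_k},\qquad \big\|\sqrt T(\widehat\rho_{k,T}-\rho_k)X_{T,k}\big\|_{12/5}^2\le K\sigma_k^2. \tag{9}$$
Both exponents exceed two, so the second moments converge, to $\sigma_k^2/C_k$ and $\sigma_k^2$ respectively. Summation over $k$ is justified by (9) and dominated convergence, or by Fatou's lemma when the series diverges. $\blacksquare$

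*Remark 4.2.* The untruncated least squares estimator of [15] does not have the first property under these assumptions alone. For fixed $T$, the density of $(X_{0,k},\dots,X_{T,k})/\sigma_k$ on $[-1,1]^{T+1}$ is at least a positive constant times $\sqrt{\kappa_k}$. The least squares coefficient is negative on half of that cube. If $\kappa_k\asymp k^{-\beta}$ with $1<\beta\le2$, the Borel–Cantelli lemma gives infinitely many negative coefficients. The Hilbert–Schmidt error is then almost surely infinite, although (1) holds.

## 5. Examples

### 5.1 Example 1: polynomial decay

Let $c_k=k^{-\alpha}$, $\alpha>1$, and $b_k=k^{-\beta}/2$, $\beta>0$. The three covariance spectra simulated in [15] correspond to $\alpha=1.5$, $1.1$ and $2$. Assumption 3 holds, and $m_k\asymp k$. With $k_1=T^{1/(2+\beta)}$ and $k_2=T^{1/\beta}$,
$$\Gamma_p(T)\asymp\frac1T\sum_{k\le k_2}k^{-(p-1)\beta}+\sum_{k>k_2}k^{-p\beta},$$
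$$\Psi_p(T)\asymp\frac1T\sum_{k\le k_1}k^{-(p-1)\beta}+\frac1{T^{2/3}}\sum_{k_1<k\le k_2}k^{-2/3-(p-2/3)\beta}+\sum_{k>k_2}k^{-2/3-p\beta}.$$
Evaluating these sums in Theorem 4.1 gives Tables 1 and 2.

**Table 1.** Order of the minimax Hilbert–Schmidt risk.

| Range | Componentwise | All, unknown $\sigma_k^2$ | All, known $\sigma_k^2$ |
|---|---|---|---|
| $\beta>1$ | $T^{-1}$ | $T^{-1}$ | $T^{-1}$ |
| $\beta=1$ | $T^{-1}\log T$ | $T^{-1}\log T$ | $T^{-1}\log T$ |
| $1/2<\beta<1$ | $T^{-2+1/\beta}$ | $T^{-2+3/(2+\beta)}$ | $T^{-2+3/(2+\beta)}$ |
| $1/4<\beta\le1/2$ | $\infty$ | $\infty$ | $T^{-2+3/(2+\beta)}$ |
| $\beta=1/4$ | $\infty$ | $\infty$ | $T^{-2/3}\log T$ |
| $1/6<\beta<1/4$ | $\infty$ | $\infty$ | $T^{-2+1/(3\beta)}$ |
| $\beta\le1/6$ | $\infty$ | $\infty$ | $\infty$ |

**Table 2.** Order of the minimax standardized prediction risk.

| Range | Componentwise | All, unknown $\sigma_k^2$ | All, known $\sigma_k^2$ |
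|---|---|---|---|
| $\beta>1$ | $T^{-1+1/\beta}$ | $T^{-1+1/(2+\beta)}$ | $T^{-1+1/(2+\beta)}$ |
| $\beta=1$ | $\infty$ | $\infty$ | $T^{-2/3}\log T$ |
| $1/3<\beta<1$ | $\infty$ | $\infty$ | $T^{-1+1/(3\beta)}$ |
| $\beta\le1/3$ | $\infty$ | $\infty$ | $\infty$ |

For instance, $\beta=3/2$ satisfies (1). The best componentwise predictors then have standardized risk of order $T^{-1/3}$, while the plug-in predictor based on (4) attains $T^{-5/7}$. As $\beta$ decreases to one, the first exponent tends to zero and the second to $-2/3$.

### 5.2 Example 2: faster decay

Let $c_k=\exp(-k^\chi)$, $0<\chi\le1$, and keep $b_k=k^{-\beta}/2$. Assumption 3 holds, and $m_k\asymp k^{1-\chi}$. For fixed $T$, the terms of $\Psi_2(T)$ are of order $k^{-2\beta-2(1-\chi)/3}$. Hence
$$\mathcal R_2^{\rm kn}<\infty\quad\Longleftrightarrow\quad\beta>\frac{1+2\chi}{6}.$$
For every $\chi<1$, this threshold is below the componentwise value $1/2$. For $\chi=1$ the blocks are singletons, and the three risks in Theorem 4.1 have the same order.

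## 6. Final comments

Summability of the envelope of $\sigma_k^2/C_k$ is the exact condition for the parametric Hilbert–Schmidt rate, whatever estimator is used. Beyond that condition, and for standardized prediction within it, the componentwise approach can lose a power of $T$, or have infinite risk where consistent procedures exist. By the last assertion of Theorem 4.1, the gain is due entirely to the ordering of the covariance eigenvalues. Small relative eigengaps, which hinder the estimation of eigenvectors, are helpful here.

The results require Gaussianity, a known mean, non-negative autocorrelations, and knowledge of the eigenvectors together with their order. The gain in prediction concerns the standardized loss. In the norm of $H$, Theorem 4.2 gives the same limit as [15]. The constants in Theorem 4.1 have not been optimized, and their sharp values remain open.

## 7. Supplementary Material: scalar inequalities

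*Proof of Lemma 2.1.* The index $k$ is omitted. For known variances $s=1$ and the assertions involving $s$ are trivial, so assume $S=B$ when discussing $s$.

Each of $a$ and $s$ is distributed as a quadratic form $W=\sum_i\mu_i\xi_i^2$, with independent standard normal $\xi_i$, $\mu_i\ge0$ and $\sum_i\mu_i=1$. The correlation matrix of $(X_t)$ has row sums at most $2/\kappa$. Thus, for $a$,
$$\max_i\mu_i\le\min\{1,2/(T\kappa)\}\le6/n .$$
The increments have variance $2\kappa C$ and covariance $-C\kappa^2\rho^{h-1}$ at lag $h\ge1$. The absolute row sums of their covariance matrix are at most $4\kappa C$. Thus, for $s$, $\max_i\mu_i\le2/T\le6/n$.

Now $\mathrm{Var}\,W\le2\max_i\mu_i$, and the $L^q$ norm of a Gaussian polynomial of degree at most two is at most $K_q$ times its $L^2$ norm [11, Chapter 5]. This proves the moment bounds in (a). The covariance bound follows from $\mathrm{Var}\,a\le2$ and $\mathrm{Var}\,s\le4/T$.

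If $\mu\ge\max_i\mu_i$, concavity of the logarithm gives $\mathrm Ee^{-zW}\le(1+2z\mu)^{-1/(2\mu)}$ for $z\geq0$. For $0<x<1$, Markov's inequality with $1+2z\mu=1/x$ yields
$$\mathrm P(W\le x)\le(ex)^{1/(2\mu)}. \tag{10}$$
This is trivial for $x\ge1$. Taking $\mu=6/n$ proves (b).

For (c), take $4q$ consecutive segments in $\{1,\dots,T\}$, each of length $h=\lfloor T/(4q)\rfloor\ge T/(8q)$. Conditionally on the observations preceding a segment, its values form a Gaussian vector whose covariance matrix has trace
$$v=C\sum_{t=1}^h(1-\rho^{2t})\ge\tfrac14Ch\min(1,h\kappa).$$
By Anderson's inequality [1], the probability of a centred ball does not increase when a centred Gaussian vector is shifted. Together with (10) for $\mu=1$, this shows that the sum of squares over the segment is at most $xv$ with conditional probability at most $(ex)^{1/2}$. Since $2TA$ dominates each of these sums, $\mathrm P(2TA\le xv)\le(ex)^{2q}$. Integration gives $\|v/(2TA)\|_q\le K_q$, which proves (c). $\blacksquare$

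*Proof of Lemma 2.2.* Put $W_j=w_1+\dots+w_j$. For $r\ge0$, the inequalities of Doob and Marcinkiewicz–Zygmund give
$$\Big\|\max_{j:\,W_j<2^{r+1}W_h}\Big|\sum_{l\le j}(Y_l-\mathrm EY_l)\Big|\Big\|_q\le K_qM(2^{r+1}W_h)^{1/2}.$$
If $\sum_{l\le j}Y_l\le0$ for some $j$ with $2^rW_h\le W_j<2^{r+1}W_h$, this maximum is at least $y2^rW_h$. Apply Markov's inequality and sum over $r$. $\blacksquare$

## 8. Supplementary Material 2: proof of Proposition 3.1

We have $\psi_l(\theta)=g_l(C_l\theta)$, where
$$g_l(u)=(1+\lambda_ls_lu)(a_lu-1),\qquad \mathrm Eg_l(u)=(1+\lambda_lu)(u-1)+\lambda_lu^2\,\mathrm{Cov}(a_l,s_l).$$
Lemma 2.1(a) and $\tau^2\le3/n_l$ imply $\|s_la_l-1\|_{20}\le Kn_l^{-1/2}$. Expanding $g_l$, we obtain
$$\begin{aligned}|\mathrm Eg_l(u)-(1+\lambda_lu)(u-1)|&\le3\tau u(1+\lambda_lu),\\ \|g_l(u)-\mathrm Eg_l(u)\|_{20}&\le K(u+u^2)\sqrt{n_l}.\end{aligned} \tag{11}$$
Lemma 2.2 is always applied with $q=20$. In Steps 1 and 3, $y>0$ satisfies $12\tau\le y\le1/2$.

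**Step 1: lower deviations.** For $i\le k$,
$$\mathrm P\Big(\inf_{j\ge k}\theta_{ij}<\frac{1-y}{C_i}\Big)\le K\Big(y^2N_{ik}\frac{C_k}{C_i}\Big)^{-10}. \tag{12}$$
Indeed, for $l\ge i$ put $u_l=(1-y)C_l/C_i\le1-y$, $\,Y_l=-g_l(u_l)$ and $w_l=1+\lambda_lu_l\ge u_ln_l$. By (11), $\mathrm EY_l\ge yw_l/2$ and $\|Y_l-\mathrm EY_l\|_{20}\le K\sqrt{w_l}$. Moreover, $\sum_{l=i}^kw_l\ge N_{ik}C_k/(2C_i)$. The event in (12) implies $\sum_{l=i}^jY_l<0$ for some $j\ge k$, so Lemma 2.2 applies.

**Step 2: large arguments of $g_l$.** If $g_l(u)<0$, then $u<1/a_l$. Thus, for all $u\ge0$,
$$g_l(u)\ge-V_l,\qquad V_l=1+\lambda_ls_l/a_l .$$
Since $T\ge320$, Lemma 2.1 with $q=80$ gives $\|V_l\|_{40}\le Kn_l$.

For $v\ge1$, let $F_l(v)=\{\min(a_l,s_l)<2v^{-1/2}\}$. Outside this event, and for $u\ge v$, we have $a_lu-1\ge\sqrt v$ and $s_lu\ge1$. Hence
$$g_l(u)\ge\sqrt v\,n_l\left(1-\mathbf 1_{F_l(v)}\right)-V_l\mathbf 1_{F_l(v)},\qquad u\ge v. \tag{13}$$
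By Lemma 2.1(b), for all $v$ exceeding an absolute constant,
$$\mathrm P(F_l(v))\le2(2ev^{-1/2})^{n_l/12}\le v^{-n_l/48}. \tag{14}$$
Put $R_l=(n_l+V_l)\mathbf 1_{F_l(U)}$. For large $U$, Hölder's inequality gives $\|R_l\|_{20}\le Kn_lU^{-n_l/1920}$, with $K$ absolute. We may therefore fix an absolute constant $U\ge4^{96}$ such that (14) holds for $v\ge U$ and
$$\|R_l\|_{20}\le\tfrac12,\qquad g_l(u)\ge n_l-R_l\quad\text{for }u\ge U. \tag{15}$$

**Step 3: upper deviations.** For $j\ge k$,
$$\mathrm P\Big(\max_{i\le k}\theta_{ij}>\frac{1+y}{C_j}\Big)\le K(y^2N_{kj})^{-10}. \tag{16}$$
For $l\le j$, put $u_l=(1+y)C_l/C_j\ge1+y$. Set $Y_l=g_l(u_l)$ if $u_l\le U$, and $Y_l=n_l-R_l$ otherwise. Note that $u_l-1-3\tau u_l\ge y/2$. By (11) and (15), in both cases,
$$Y_l\le g_l(u_l),\qquad \mathrm EY_l\ge yn_l/2,\qquad \|Y_l-\mathrm EY_l\|_{20}\le K\sqrt{n_l}.$$
The event in (16) implies $\sum_{l=i}^jY_l<0$ for some $i\le k$. Apply Lemma 2.2 to $Y_j,Y_{j-1},\dots,Y_1$, with weights $n_l$.

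**Step 4: a uniform moment bound.** Take $j=k+960$ and $v\ge U$. If $C_j\widehat\theta_k>v$, then $\sum_{l=i}^jg_l(vC_l/C_j)<0$ for some $i\le k$. By (13), for that $i$,
$$\sum_{l=i}^jn_l\mathbf 1_{F_l(v)}\ge\frac{N_{ij}}2\qquad\text{or}\qquad\sum_{l=i}^jR_l\ge\frac{\sqrt v\,N_{ij}}2 .$$
Here we used $V_l\mathbf 1_{F_l(v)}\le R_l$.

By (14), independence and a union bound over the subsets of $[i,j]$, the first alternative has probability at most
$$2^{j-i+1}v^{-N_{ij}/96}\le(2v^{-1/96})^{j-i+1}.$$
Since $2v^{-1/96}\le1/2$ and $j-i+1>960$, the sum over $i\le k$ is at most $Kv^{-10}$. Next apply Lemma 2.2, backwards from $j$, to $Y_l=\sqrt v\,n_l/2-R_l$, for which $\mathrm EY_l\ge\sqrt v\,n_l/4$. The probability that the second alternative holds for some $i\le k$ is also at most $Kv^{-10}$. Thus $\|C_j\widehat\theta_k\|_8\le K$. Assumption 2 gives $C_k\le D^{960}C_j$, and so
$$\|C_k\widehat\theta_k\|_8\le K. \tag{17}$$

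**Step 5: conclusion.** Let $d_k<x\le1$, $i=i_k(x)$ and $j=j_k(x)$. Then $N_{ik}\ge x^{-2}$, $N_{kj}\ge x^{-2}$ and $C_k/C_i\ge1/e$. By (3),
$$\inf_{j'\ge k}\theta_{ij'}\le\widehat\theta_k\le\max_{i'\le k}\theta_{i'j}.$$
Put $Z^-=(1-C_i\widehat\theta_k)_+\le1$ and $Z^+=(C_j\widehat\theta_k-1)_+$. From (12) and (16),
$$\mathrm P(Z^\pm>y)\le K\{(x+\tau)/y\}^{20},\qquad 0<y\le1/2,$$
the bound being trivial for $y<12\tau$. Integration gives $\|\min(Z^\pm,1)\|_4\le K(x+\tau)$. By (17),
$$\|Z^+\mathbf 1_{\{Z^+>1\}}\|_4\le\|C_k\widehat\theta_k\|_8\,\mathrm P(Z^+>1/2)^{1/8}\le K(x+\tau).$$
Finally, $e^{-x}(1-Z^-)\le C_k\widehat\theta_k\le e^x(1+Z^+)$, so that
$$|C_k\widehat\theta_k-1|\le2x+Z^-+eZ^+.$$
Take $L^4$ norms and let $x$ decrease to $d_k$. $\blacksquare$
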